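# Moderate Deviations for Local Empirical Processes on Functional Data, Jointly in Location, Function and Bandwidth: Sharp Thresholds for Doubling and Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the standardized kernel empirical process of an i.i.d. sample with a functional covariate. It is indexed by a location in a set $\mathcal J$, a function in a class with finite uniform entropy integral, and a bandwidth in $[a_n,b_n]$. The kernel is nonincreasing and positive at the edge of its support. Three designs are treated: one location with arbitrary small ball probabilities; a doubling design with an entropy condition on the kernel class; and a Gaussian covariate in Hilbert space, with $\mathcal J$ a regular bounded subset of the Cameron–Martin space. We prove a functional moderate deviation principle in the supremum norm over all three indices, provided that the speed dominates an explicit entropy and satisfies a tail condition. The entropy condition is necessary for nondegenerate responses, and the tail condition is necessary when the assumed tail bound is attained. For Gaussian curves with polynomially decaying eigenvalues, uniformity over a whole Cameron–Martin ball costs an entropy of order $\log(1/\phi(a_n))$, where $\phi$ is the small ball function. The results extend the theorems of Berrahou, Bouzebda and Douge. Under a bias condition they also apply to nearest neighbor regression.

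## 1. INTRODUCTION

Kernel smoothing is a standard way to estimate conditional expectations without a parametric model. It extends to covariates that are curves, since it only needs a distance between observations [10]. The number of useful observations at bandwidth $h$ is then $n\phi(h)$, where $\phi(h)$ is the probability of a ball of radius $h$. Bandwidths are usually chosen from the data, so one wants results that are uniform in $h$ as well as in the location.

For Euclidean covariates, uniform limit laws and uniform-in-bandwidth results are given in [7, 8, 20, 26], moderate deviations in [12, 21], and weak convergence of the nearest neighbor process in [23]. For functional covariates, Louani and Ould Maouloud [18] obtained large deviations of the regression estimator, and Liu and Zhao [17] obtained pointwise and uniform moderate deviations. Ferraty et al. [9] gave uniform rates in terms of the entropy of the set of locations at radius $(\log n)/n$.

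The closest work is that of Berrahou, Bouzebda and Douge [3]. Their Theorem 3.2 is a functional moderate deviation principle (MDP) at one location, for bandwidths $\varrho h_n$ with $\varrho$ in a compact interval. Their Theorem 3.3 gives the logarithmic tail of the supremum over a set of locations with polynomial covering numbers. Both theorems need classes of VC type and a speed at least of order $\log(1/\phi(h_n))$. For unbounded responses they need exponential moments and a speed $o(\sqrt{n\phi(h_n)})$. They also need $\phi$ to be regularly varying, which excludes every infinite-dimensional Gaussian law on a Hilbert space with its norm. The nearest neighbor case is left open there.

We prove one functional principle that is joint in location, function and bandwidth, and that yields both theorems. Let $s_n$ be the speed, and let the tails of the responses be governed by $e^{-V}$. For the three designs of Section 3, the principle holds if

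$$\mathsf H_n\ll s_n\ll V\big(\sqrt{n\phi(a_n)s_n}\big),$$

where $\mathsf H_n$ is an explicit entropy. The left condition is necessary for nondegenerate responses. The right one is necessary when the tail bound is attained.

The Gaussian design is the main case. There the locations must be counted at a radius much smaller than $h$, but much larger than $(\log n)/n$ for the usual bandwidths. For Brownian motion in $L_2$ this radius is of order $h^2$.

Several ideas are borrowed. For a fixed class of functions, Ledoux [15], Wu [27] and Arcones [1] reduced the MDP to convergence in probability and a tail condition. Our upper bound is modeled on Borell's inequality [4], and our necessity proof uses disjoint translates as in Kuelbs and Li [14]. The exponential tilting behind Gaussian small ball asymptotics is classical [16, 24], and Mas [19] applied such asymptotics to functional regression. Our chaining combines the logic of bracketing [22] with a margin argument of the kind used for linear classifiers [2]. To our knowledge, the joint principle, its thresholds, and the Gaussian estimates of Lemma 6.4 are new.

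Section 2 introduces the process, and Section 3 states the results. Applications are in Section 4 and open questions in Section 5. Section 6 proves the theorems from four lemmas, which are established in Section 7. Appendix A lists the facts that we quote.

## 2. THE GENERAL PROCESS

Let $O_i=(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$. Here $X$ takes values in a semi-metric space $(\mathcal E,d)$ and $Y$ in a measurable space. Write $B(x,h)$ for the closed ball, and put

$$\phi_x(h)=\mathbb P(X\in B(x,h)),\qquad \Delta(x,h)=K(d(x,X)/h).$$

Fix $\mathcal J\subset\mathcal E$, a class $\mathcal L$ of real functions of $Y$, and bandwidths $0<a_n\le b_n\to0$. For $t=(x,l,h)$ in $T_n=\mathcal J\times\mathcal L\times[a_n,b_n]$, let $M_t=c_tl+c'_t$. The real coefficients $c_t,c_t'$ may depend on $n$, and are bounded uniformly in $t$ and $n$.

With $S(f)=\sum_{i\le n}\{f(O_i)-\mathbb Ef\}$, the process of [3] is

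$$W_n(t)=\frac{S\big(M_t(Y)\Delta(x,h)\big)}{n\,\mathbb E\Delta(x,h)}.$$

Given a speed $s_n\to\infty$ and the function $\phi$ of (H2) below, we standardize each bandwidth separately:

$$Z_n(t)=\sqrt{\frac{n\phi(h)}{s_n}}\,W_n(t)=\frac{S(f_t)}{\sqrt{ns_n}},\qquad f_t=\frac{\sqrt{\phi(h)}\,M_t(Y)\Delta(x,h)}{\mathbb E\Delta(x,h)}.$$

Let $R_n(t,t')=\operatorname{Cov}(f_t,f_{t'})$ and $\sigma_n^2=\sup_tR_n(t,t)$. The unit ball of the reproducing kernel Hilbert space of $R_n$ is

$$\mathcal S_n=\{t\mapsto\operatorname{Cov}(f_t,\xi):\ \mathbb E\xi^2\le1\}.$$

Norms and distances of functions of $t$ refer to $l_\infty(T_n)$.

Distant locations give nearly independent values of $Z_n$. One therefore cannot expect a fixed compact limit for $\mathcal S_n$. We use the Freidlin–Wentzell form of the principle [11], with level sets that depend on $n$.

**Definition 2.1.** The process $Z_n$ satisfies the *joint MDP* with speed $s_n$ and covariances $R_n$ if, for all $\lambda,\epsilon>0$,

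$$\limsup_{n\to\infty}\frac1{s_n}\log\mathbb P\big(\operatorname{dist}(Z_n,\lambda\mathcal S_n)>\epsilon\big)\le-\frac{\lambda^2}2,\tag{2.1}$$

$$\liminf_{n\to\infty}\frac1{s_n}\log\inf_{\psi\in\lambda\mathcal S_n}\mathbb P\big(\|Z_n-\psi\|<\epsilon\big)\ge-\frac{\lambda^2}2.\tag{2.2}$$

This property is preserved by restriction of the index set. It is also preserved by *exponentially negligible* perturbations $U_n$, meaning that $s_n^{-1}\log\mathbb P(\|U_n\|>\epsilon)\to-\infty$ for every $\epsilon>0$. Corollary 4.1 shows that it gives the usual MDP when the covariances converge uniformly on a totally bounded index set.

## 3. MAIN RESULTS

Call a class $\mathcal F$ with envelope $F$ a *UE class* if

$$J(\mathcal F)=\int_0^1\sup_Q\sqrt{1+\log N(\epsilon\|F\|_{Q,2},\mathcal F,L_2(Q))}\,d\epsilon<\infty,$$

where $Q$ ranges over finitely supported probabilities. Put $k_n=n\phi(a_n)$. Our assumptions are as follows, for some constants $c,C,h_0>0$.

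**(H1)** $K$ is continuous and nonincreasing on $[0,1]$, $K(1)>0$, and $K=0$ elsewhere.

**(H2)** There is a positive nondecreasing function $\phi$, with $\phi(0+)=0$, such that $c\phi(h)\le\phi_x(h)\le C\phi(h)$ for $x\in\mathcal J$ and $0<h\le h_0$.

**(H3)** $\mathcal L$ is a UE class with measurable envelope $L\ge1$. Each class $\{f_t:t\in T_n\}$ is pointwise measurable.

**(H4)** The function $V:[1,\infty)\to(0,\infty)$ is nondecreasing, $V(u)/u$ is nonincreasing, and $e^{V(u)}\ge cu^q$ for some $q>2$. Moreover,

$$\mathbb E\big[e^{V(L(Y))};X\in B(x,h)\big]\le C\phi(h),\qquad x\in\mathcal J,\ 0<h\le h_0.$$

**(H5)** $k_n\ge1$ and $V(\sqrt{k_ns_n})/s_n\to\infty$.

Let $N(\mathcal J,\delta)$ be the least number of closed balls of radius $\delta$, centered in $\mathcal J$, that cover $\mathcal J$. Each of our three designs comes with a *resolution* $\rho(h)$.

**(D1)** *One location.* $\mathcal J=\{x\}$ and $\phi=\phi_x$. Put $\rho(h)=h$.

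**(D2)** *Doubling design.* $\phi(2h)\le C\phi(h)$ for $h\le h_0$, and $\{K(d(x,\cdot)/h):x\in\mathcal J,\ h>0\}$ is a UE class with envelope $K(0)$. Put $\rho(h)=h$.

**(D3)** *Gaussian design.* $\mathcal E$ is an infinite-dimensional separable Hilbert space. The covariate $X$ is centered Gaussian with eigenvalues $\mu_j>0$, and $\phi=\phi_0$. In the coordinates of the eigenbasis, the Cameron–Martin norm $|x|_*^2=\sum x_j^2/\mu_j$ is bounded on $\mathcal J$. Almost surely on $\{\operatorname{dist}(X,\mathcal J)\le h_0\}$ we have $\mathbb E[e^{V(L(Y))}\mid X]\le C$. One of the following holds:

- (a) for some $\nu\in(0,1)$ and all $\epsilon,\delta\in(0,1]$, $\ 1+\log N(\mathcal J,\epsilon\delta)\le C\epsilon^{-\nu}(1+\log N(\mathcal J,\delta))$;
- (b) $\mu_j\asymp j^{-\alpha}$ for some $\alpha>1$, and $\mathcal J=\{x:|x|_*\le R\}$ for some $R>0$.

Put $\rho(h)=\gamma^{-1/2}$, where $\gamma=\gamma(h)$ solves

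$$\sum_j\frac{\mu_j}{1+\gamma\mu_j}=h^2.\tag{3.1}$$

Let $m_n$ be the number of distinct values of $\lfloor\log_2\phi(h)\rfloor$ for $h\in[a_n,b_n]$. Define

$$H(h)=1+\log N(\mathcal J,\rho(h)),\qquad \mathsf H_n=H(a_n)+\log m_n.$$

The next condition is used only for necessity.

**(N)** There is $l_0\in\mathcal L$ such that, for all $n$ and all $t=(x,l_0,h)\in T_n$, $\ \mathbb E[M_t(Y)^2\mid X]\ge c$ almost surely on $\{X\in B(x,h)\}$.

### Discussion of Assumptions

Design (D1) asks for no regularity of $\phi_x$. Under (D3), condition (H2) and the moment bound in (H4) are automatic, by Lemma 6.3. Condition (D3)(a) allows finite sets and balls of finite-dimensional subspaces. It also allows Sobolev ellipsoids of smoothness greater than one that are bounded for $|\cdot|_*$.

The function $e^V$ plays the part of the moment function in [3, 6]. For $V(u)=cu$, condition (H5) says $s_n=o(k_n)$, which is the whole moderate range. For $V(u)=cu^a$ with $0<a<1$, it says $s_n=o(k_n^{a/(2-a)})$. For $V(u)=q(1+\log u)$, it says $s_n=o(\log k_n)$.

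**Theorem 3.1.** *Assume (H1)–(H5) and one of (D1), (D2), (D3). Consider the statements:*

*(i) $\mathsf H_n/s_n\to0$;*

*(ii) $Z_n$ satisfies the joint MDP with speed $s_n$ and covariances $R_n$;*

*(iii) along every subsequence on which $\sigma_n\to\sigma$, and for every $\lambda>0$,*

$$\frac1{s_n}\log\mathbb P(\|Z_n\|>\lambda)\to-\frac{\lambda^2}{2\sigma^2}\in[-\infty,0);$$

*(iv) $\|Z_n\|\to0$ in probability.*

*Then (i) ⇒ (ii) ⇒ (iii) ⇒ (iv). Under (N), all four statements are equivalent.*

The second theorem shows that (H5) cannot be weakened when $V$ describes the true tail.

**Theorem 3.2.** *Assume (H1)–(H4) and $k_n\ge1$. Suppose that, for some $x\in\mathcal J$ and all $n$ and $u\ge1$,*

$$\mathbb P\Big(\sup_{l\in\mathcal L}|M_{(x,l,a_n)}(Y)|>u,\ X\in B(x,a_n)\Big)\ge c\,\phi(a_n)e^{-CV(u)}.$$

*Then (iii) implies (H5). If also (N) and one of (D1)–(D3) hold, the joint MDP holds if and only if*

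$$\mathsf H_n/s_n\to0\quad\text{and}\quad V(\sqrt{k_ns_n})/s_n\to\infty.$$

For Gaussian curves, the constant and the threshold can be computed.

**Theorem 3.3.** *Assume (H1), (H3), (H4) and (D3).*

*(a) Suppose that $M_t=M_{x,l}$ does not depend on $h$ or $n$. Suppose also that $\mathbb E[M_{x,l}(Y)^2\mid X=z]\to v_l(x)$ as $z\to x$, uniformly in $(x,l)$. Then*

$$\sigma_n^2\to\sup_{x\in\mathcal J,\ l\in\mathcal L}e^{|x|_*^2/2}\,v_l(x).$$

*(b) If $\mu_j\asymp j^{-\alpha}$, then $\rho(h)\asymp h^{\alpha/(\alpha-1)}$ and $\log(1/\phi(h))\asymp h^{-2/(\alpha-1)}$. Under (D3)(b), $\mathsf H_n\asymp\log(1/\phi(a_n))$. Hence, under (D3)(b), (H5) and (N), the joint MDP holds if and only if $\log(1/\phi(a_n))=o(s_n)$.*

The three theorems are proved in Section 6.

**Remark 3.1.** Let $X$ be Brownian motion in $L_2[0,1]$. Then $\alpha=2$, $\rho(h)\asymp h^2$ and $|x|_*^2=\int\dot x^2$. The thresholds are the following.

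| Set of locations | Order of $\mathsf H_n$ |
|---|---|
| one curve | $1+\log m_n$ |
| ball of a finite-dimensional Cameron–Martin subspace | $\log(1/a_n)$ |
| $\{\sum j^{2b}x_j^2\le1\}$, $b>1$ | $a_n^{-2/b}$ |
| $\{x(0)=0,\ \int\dot x^2\le1\}$ | $a_n^{-2}$ |

Take the last set and $a_n=A/\sqrt{\log n}$, with $A$ large. The threshold is then of order $\log n$. The entropy of the same set at radius $(\log n)/n$ is of order $n/\log n$. This exceeds $k_n$, so the bounds of [9] give no information here.

## 4. APPLICATIONS

### 4.1. The Principle on a Fixed Index Set

**Corollary 4.1.** *Assume the joint MDP. Let $\iota_n:T\to T_n$ be maps such that $R_n(\iota_nt,\iota_nt')\to R(t,t')$ uniformly on $T^2$. Suppose that $T$ is totally bounded for the canonical pseudometric of $R$. Then $Z_n\circ\iota_n$ satisfies the large deviation principle in $l_\infty(T)$ with speed $s_n$. The good rate function is half the squared norm of the reproducing kernel Hilbert space of $R$.*

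**Corollary 4.2.** *Assume (H1), (H3), (D1), and $\mathbb Ee^{cL(Y)}<\infty$ for some $c>0$. Let $\phi$ be regularly varying at zero with index $\zeta>0$. Suppose that*

$$\mathbb P(X\in B(x,h)\mid Y=y)/\phi(h)\to g(y)\qquad(h\downarrow0)$$

*uniformly in $y$, with $g$ bounded, and that $M_t=M_l$ depends only on $l$. Let $h_n\to0$, $w_n\to\infty$ and $s_n=n\phi(h_n)/w_n^2\to\infty$.*

*Then, for $0<\varrho_1<\varrho_2$, the process $w_nW_n(x,l,\varrho h_n)$ satisfies the conclusion of Corollary 4.1 on $T=\mathcal L\times[\varrho_1,\varrho_2]$. The covariance is*

$$R\big((l,\varrho),(l',\varrho')\big)=\mathbb E[M_lM_{l'}g]\;\frac{\int_0^\infty K(u/\varrho)K(u/\varrho')\,d(u^\zeta)}{\int_0^\infty K(u/\varrho)\,d(u^\zeta)\ \int_0^\infty K(u/\varrho')\,d(u^\zeta)}.$$

**Remark 4.1.** Up to rescaling $h_n$ and $\phi$, Corollary 4.2 is [3, Theorem 3.2] without its conditions (A4), (B2), (B4)(ii)–(iv) and (B′4)(ii). Indeed, the limit $\tau_0(u)$ of $\phi(uh)/\phi(h)$ assumed there is monotone, multiplicative and positive at a point of $(0,1)$. It is therefore a power, and the exponent is positive because the convergence is uniform.

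Theorem 3.3 of [3] is the implication (i) ⇒ (iii) under (D2). In that design, packing gives $N(\mathcal J,h)\phi(h/2)\le C$. Hence $\mathsf H_n\le C\log(1/\phi(a_n))$, and the logarithmic condition of [3] implies (i).

In both comparisons we read the small ball expansion of [3] as uniform in $x$, with a bounded leading coefficient. This is how it is used in the proofs of Lemmas 7.1 and 7.2 there.

### 4.2. The Kernel Regression Estimate

Write $\Delta_i$ for $\Delta$ evaluated at $X_i$, and set

$$\hat r^l(x,h)=\frac{\sum_il(Y_i)\Delta_i(x,h)}{\sum_i\Delta_i(x,h)},\qquad r_h^l(x)=\frac{\mathbb E[l(Y)\Delta(x,h)]}{\mathbb E\Delta(x,h)},$$

with $0/0=0$. In this subsection and the next, (H3) is assumed for each choice of coefficients used. Outer and inner probabilities are understood where needed.

**Corollary 4.3.** *Assume the hypotheses of Theorem 3.1 and (i). Then*

$$\sqrt{n\phi(h)/s_n}\,\big(\hat r^l(x,h)-r^l_h(x)\big),\qquad(x,l,h)\in T_n,$$

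*satisfies the joint MDP, with the covariances corresponding to $M_t=l-r_h^l(x)$.*

The resulting upper bound for the supremum applies to any data-driven bandwidth with values in $[a_n,b_n]$. Indicators of half-lines give the conditional distribution function.

### 4.3. The Nearest Neighbor Estimate

Take $K=\mathbb 1_{[0,1]}$, and suppose that each $\phi_x$, $x\in\mathcal J$, is continuous. Let $\hat h_j(x)$ be the distance from $x$ to its $j$th nearest neighbor, and let $h_j(x)$ solve $n\phi_x(h)=j$.

**Corollary 4.4.** *In this setting, assume the hypotheses of Theorem 3.1 and (i). Let $j_n\le j'_n$ be integers with $2n\phi_x(a_n)\le j_n$ and $2j_n'\le n\phi_x(b_n)$ for all $x\in\mathcal J$. Suppose that the regression functions $r^l$ satisfy*

$$\sqrt{j_n'/s_n}\ \sup_{(x,l,h)\in T_n}|r_h^l(x)-r^l(x)|\to0.$$

*Then the process*

$$\sqrt{j/s_n}\,\big(\hat r^l(x,\hat h_j(x))-r^l(x)\big),\qquad x\in\mathcal J,\ l\in\mathcal L,\ j_n\le j\le j_n',$$

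*satisfies the joint MDP. Its covariances are those of the variables $\sqrt{n/j}\,(l(Y)-r^l(x))\mathbb 1\{X\in B(x,h_j(x))\}$.*

## 5. CONCLUSIONS

For the three designs, the range of speeds in the joint principle is determined by an entropy at one end and by the tail of the response at the other. The geometry of the covariate enters through the resolution $\rho(h)$.

We have not treated the critical regime $s_n\asymp\mathsf H_n$, kernels with $K(1)=0$, or dependent samples. For Gaussian designs with more than one location, our proof needs the Hilbert norm and locations in the Cameron–Martin space.

## 6. PROOFS

Throughout, $n$ is large. The constants $c,C$ may change from line to line, but do not depend on $n$ or on the indices. By pointwise measurability, suprema may be taken over countable index sets. Conditions (H1), (H2) and (H4) give

$$|f_t|\le\frac{CL(Y)\mathbb 1\{X\in B(x,h)\}}{\sqrt{\phi(h)}},\quad \mathbb E|f_t|^q\le C\phi(h)^{1-q/2},\quad \mathbb Ef_t^2\le C_0^2,\quad \mathbb E|f_t|\le C\sqrt{\phi(h)}.\tag{6.1}$$

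Since $V(u)\le V(1)u$, condition (H5) implies $k_n/s_n\to\infty$.

The first two lemmas do not use the form of $f_t$. Let $\Theta$ be the set of finitely supported real families $(\theta_t)$ with $\sum|\theta_t|\le1$. Write $z(\theta)=\sum\theta_tz(t)$. For a covariance $R$, write $\sigma_R(\theta)^2=\sum\theta_t\theta_{t'}R(t,t')$, and let $\mathcal S_R$ be its unit ball.

**Lemma 6.1.** *For a bounded covariance $R$ and a bounded function $z$,*

$$\operatorname{dist}(z,\lambda\mathcal S_R)=\sup_{\theta\in\Theta}\{z(\theta)-\lambda\sigma_R(\theta)\}.$$

*In particular, the Hausdorff distance between $\mathcal S_R$ and $\mathcal S_{R'}$ is at most $\|R-R'\|_\infty^{1/2}$.*

**Lemma 6.2.** *For each $n$, let $\{f_t\}$ be a countable class with $\mathbb Ef_t^2\le C_0^2$. Put $Z_n(t)=S(f_t)/\sqrt{ns_n}$ and $v_n=\sqrt{n/s_n}$.*

*(a) If $\sup_t\|f_t\|_\infty=o(v_n)$ and $\mathbb E\|Z_n\|\to0$, then (2.1) holds.*

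*(b) Suppose that $\|Z_n\|\to0$ in probability and that $\sup_t\mathbb E[f_t^2;|f_t|>\eta v_n]\to0$ for all $\eta>0$. Then (2.2) holds. Moreover, for fixed $\delta>0$, any sets of indices with pairwise $\operatorname{Var}(f_t-f_{t'})\ge\delta$ have cardinality $e^{o(s_n)}$.*

The third lemma concerns (D3). For small $h$ and $\gamma=\gamma(h)$, put

$$\kappa_j=\frac{\gamma\mu_j}{1+\gamma\mu_j},\qquad\|z\|_\gamma^2=\gamma\sum_j\kappa_jz_j^2,\qquad\beta(x)=\frac\gamma2\sum_j(1-\kappa_j)x_j^2.$$

Note that $\beta(x)\uparrow|x|_*^2/2$ as $h\downarrow0$. Define

$$Q_x=\frac\gamma2\big(\|X-x\|^2-h^2\big)-\beta(x)=Q_0-\gamma\langle X,x\rangle+\frac12\|x\|_\gamma^2.\tag{6.2}$$

**Lemma 6.3.** *Under (D3), $\phi_x(h)/\phi(h)=e^{-\beta(x)}(1+o(1))$ as $h\to0$, uniformly in $x\in\mathcal J$. For small $h$, all $y,z\in\mathcal E$, and all measurable $F\ge0$,*

$$\mathbb E\big[F(Q_y)e^{Q_y-Q_z}\big]\le C\phi(h)\int F(u)e^u\,du.\tag{6.3}$$

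*In particular, for $u\ge0$,*

$$\mathbb P(\|X-y\|^2\le h^2-u)\le C\phi(h)e^{-\gamma u/2}.\tag{6.4}$$

We have $\gamma h^2=\sum\kappa_j\to\infty$. So (6.4) shows that $\phi(uh)/\phi(h)\to0$ for every $u<1$.

A *block* is a nonempty set $\mathcal H=\{h\in[a_n,b_n]:p/2\le\phi(h)<p\}$, where $p$ is an integer power of two. There are $m_n$ blocks. For a given block, put $k=np\ge k_n$ and $H=H(a_n)$.

**Lemma 6.4.** *Assume (H1)–(H4) and one of (D1)–(D3). Take suprema over $x\in\mathcal J$, $h\in\mathcal H$ and $l\in\mathcal L\cup\{1\}$. For every $u\ge1$,*

$$\mathbb E\sup\big|S\big(l(Y)\mathbb 1\{L(Y)\le u\}\Delta(x,h)\big)\big|\le C\big(\sqrt{kH}+uH\big).\tag{6.5}$$

*If $\omega\ge0$ is a measurable function with $e^\omega-1\le\delta e^{V(L)}$, then*

$$\mathbb E\exp\Big(\sup\sum_{i\le n}\omega(Y_i)\mathbb 1\{X_i\in B(x,h)\}\Big)\le\exp(CH+C\delta k).\tag{6.6}$$

The lemmas are proved in Section 7.

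### Proof of Theorem 3.1

First note that (6.1) gives

$$\mathbb E[f_t^2;|f_t|>\eta v_n]\le C\big(\eta\sqrt{k_n/s_n}\big)^{2-q}\to0.$$

So Lemma 6.2(b) applies as soon as (iv) holds.

*(i) ⇒ (ii).* Write $s=s_n$ and fix $\vartheta\in(2/q,1)$. On each block put

$$w=\sqrt{k/s},\qquad u=w^\vartheta,\qquad\bar f_t=f_t\mathbb 1\{L(Y)\le u\}.$$

Then $w\to\infty$ uniformly over the blocks. Let $\bar Z_n$ be the process built from the $\bar f_t$.

We have $\|\bar f_t\|_\infty\le Cw^{\vartheta-1}v_n$. By (6.5), the expected supremum of $|\bar Z_n|$ over one block is at most $C(\sqrt{H/s}+H/s)$. Applying (A.3) to the $m_n$ blocks gives

$$\mathbb E\|\bar Z_n\|\le C\big(\sqrt{\mathsf H_n/s}+\mathsf H_n/s\big)\to0.$$

By Lemma 6.2(a), $\bar Z_n$ satisfies (2.1) with its own unit ball. That ball is within $o(1)$ of $\mathcal S_n$, because $\mathbb E(f_t-\bar f_t)^2\le Cu^{2-q}$.

It remains to show that $Z_n-\bar Z_n$ is exponentially negligible. On a block,

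$$|Z_n(t)-\bar Z_n(t)|\le\frac C{ws}\sum_iL(Y_i)\mathbb 1\{L(Y_i)>u,\ X_i\in B(x,h)\}+Cwu^{1-q}.$$

The last term tends to zero uniformly, since $\vartheta(q-1)>1$. Fix $A>0$ and put

$$\omega=A\min(L/w,s)\mathbb 1\{L>u\},\qquad\eta=As/V(ws).$$

As $ws\ge\sqrt{k_ns}$, condition (H5) gives $\eta\to0$ uniformly. The two monotonicity properties of $V$ give $\omega\le\eta V(L)$. Hence $e^\omega-1\le\delta e^{V(L)}$ with $\delta=Cu^{-q(1-\eta)}$. Moreover,

$$\delta k=Cs\,w^{2-\vartheta q(1-\eta)}=o(s).$$

Let $0<\epsilon\le1$. If the sum above exceeds $\epsilon ws$, then $\sum_i\omega(Y_i)\mathbb 1\{X_i\in B(x,h)\}\ge A\epsilon s$. By (6.6), the probability that this happens for some $t\in T_n$ is at most

$$m_n\exp(-A\epsilon s+CH+o(s))=\exp(-A\epsilon s+o(s)).$$

Since $A$ is arbitrary, the difference is exponentially negligible. Thus (2.1) and (iv) hold for $Z_n$, and Lemma 6.2(b) gives (2.2).

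*(ii) ⇒ (iii) ⇒ (iv).* We have $\sup_{\psi\in\mathcal S_n}\|\psi\|=\sigma_n\le C_0$. If $\lambda'\sigma<\lambda$, then for some $\epsilon>0$ the event $\{\|Z_n\|>\lambda\}$ is eventually contained in $\{\operatorname{dist}(Z_n,\lambda'\mathcal S_n)>\epsilon\}$. If $\lambda'\sigma>\lambda$, it eventually contains $\{\|Z_n-\psi_n\|<\epsilon\}$ for some $\epsilon>0$ and $\psi_n\in\lambda'\mathcal S_n$. This proves (iii). Statement (iv) follows by passing to subsequences.

*(iv) ⇒ (i) under (N).* Let $t=(x,l_0,h)$ and $t'=(x',l_0,h')$ satisfy

$$\mathbb P\big(X\in B(x,h)\cap B(x',h')\big)\le\phi_x(h)/2.\tag{6.7}$$

By (N) and (H1), $\mathbb E(f_t-f_{t'})^2\ge c$. The means tend to zero by (6.1), so $\operatorname{Var}(f_t-f_{t'})\ge c/2$. By Lemma 6.2(b), a family in which every pair satisfies (6.7), in some order, has cardinality $e^{o(s_n)}$.

First fix $x$, and take one bandwidth from every $j_0$th block, with $j_0$ a large constant. By (H2), these indices form such a family. Hence $\log m_n=o(s_n)$. This settles (D1).

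Next take $h=h'=a_n$. Choose a maximal subset of $\mathcal J$ with mutual distances greater than $C_1\rho(a_n)$. It has at least $N(\mathcal J,C_1\rho(a_n))$ points.

Under (D2), take $C_1=2$, so that the balls are disjoint. Consider points of $\mathcal J\cap B(x,2h)$ at mutual distances greater than $h$. Their balls of radius $h/2$ are disjoint and lie in $B(x,3h)$, so there are at most $C\phi(3h)/\phi(h/2)\le C$ of them. Therefore $N(\mathcal J,h)\le CN(\mathcal J,2h)$.

Under (D3), the parallelogram law shows that a point $z\in B(x,h)\cap B(x',h)$ satisfies

$$\|z-(x+x')/2\|^2\le h^2-\|x-x'\|^2/4.$$

By (6.4), the intersection has probability at most $C\phi(h)e^{-C_1^2/8}$. So (6.7) holds when $C_1$ is large. Also $H(a_n)\le C(1+\log N(\mathcal J,C_1\rho(a_n)))$, by (D3)(a) or by (A.4).

In both designs we obtain $H(a_n)=o(s_n)$. □

### Proof of Theorem 3.2

Let $Z_n'$ be built from an independent sample $(O_i')$, and fix $\lambda\ge1$. Lévy's inequality gives

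$$\mathbb P\Big(\max_i\sup_t|f_t(O_i)-f_t(O_i')|>2\lambda\sqrt{ns_n}\Big)\le2\mathbb P(\|Z_n-Z_n'\|>2\lambda)\le4\mathbb P(\|Z_n\|>\lambda).$$

The event on the left occurs if, for some $i$,

$$X_i\in B(x,a_n),\qquad X_i'\notin B(x,a_n),\qquad\sup_l|M_{(x,l,a_n)}(Y_i)|>C\lambda\sqrt{k_ns_n}.$$

Use $k_n\ge1$ and $V(au)\le aV(u)$ for $a\ge1$. We obtain

$$\mathbb P(\|Z_n\|>\lambda)\ge c\exp\big(-C\lambda V(\sqrt{k_ns_n})\big).$$

By (iii), the left side is at most $\exp(-s_n\lambda^2/(2C_0^2)+o(s_n))$. Hence $\liminf V(\sqrt{k_ns_n})/s_n\ge c\lambda$ for every $\lambda\ge1$, which is (H5). The last assertion follows from Theorem 3.1. □

### Proof of Theorem 3.3

(a) By (6.4), the conditional law of $\|X-x\|/h$ given $X\in B(x,h)$ concentrates at $1$, uniformly in $x\in\mathcal J$. Thus $\mathbb E\Delta(x,h)\sim K(1)\phi_x(h)$ and

$$\mathbb E[M_{x,l}^2\Delta(x,h)^2]=K(1)^2\phi_x(h)\big(v_l(x)+o(1)\big).$$

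By Lemma 6.3, $R_n(t,t)=e^{\beta(x)}v_l(x)+o(1)$ uniformly on $T_n$. The claim follows because $\beta(x)\uparrow|x|_*^2/2$.

(b) Split the series at $j\asymp\gamma^{1/\alpha}$. This gives

$$\gamma h^2=\sum\kappa_j\asymp\gamma^{1/\alpha},\qquad\sum\kappa_j^2\asymp\gamma^{1/\alpha},\qquad\sum\{\log(1+\gamma\mu_j)-\kappa_j\}\asymp\gamma^{1/\alpha}.$$

The first relation gives the order of $\rho(h)$. With (7.1) below, the other two give $\log(1/\phi(h))\asymp\gamma^{1/\alpha}$.

Under (D3)(b), $\mathcal J$ is an ellipsoid with semi-axes of order $j^{-\alpha/2}$. So $H(h)\asymp\gamma^{1/\alpha}$ by (A.4). Finally, $m_n\le C\log(1/\phi(a_n))$. □

### Proof of Corollary 4.1

By Lemma 6.1, the restricted process satisfies (2.1) and (2.2) with $\mathcal S_R$ in place of $\mathcal S_n$. The set $\mathcal S_R$ is closed, bounded and equicontinuous, hence compact.

A closed set on which the infimum of the rate exceeds $\lambda^2/2$ is at positive distance from $\lambda\mathcal S_R$. So (2.1) gives the upper bound for closed sets. The lower bound for open sets follows directly from (2.2). □

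### Proof of Corollary 4.2

Take $V(u)=cu$ and $[a_n,b_n]=[\varrho_1h_n,\varrho_2h_n]$. Then (H4) and (H5) hold, and $\mathsf H_n=O(1)$. Absorb the bounded factor $\sqrt{\phi(h_n)/\phi(\varrho h_n)}$ into the coefficients, so that $Z_n=w_nW_n$.

Uniformly in $y$ and $u\le\varrho_2$,

$$\mathbb P(d(x,X)\le uh_n\mid Y=y)/\phi(h_n)\to g(y)u^\zeta.$$

The functions $K(\cdot/\varrho)$ and their pairwise products are mixtures of indicators of intervals $[0,u]$, with bounded total mass. Also $|M_l|\le CL$, and the means of the $f_t$ tend to zero. So the covariances converge uniformly to $R$.

The $f_t$ lie in UE classes with bounded $J$ and with envelopes bounded in $L_2$; see Appendix A. Their packing numbers are therefore bounded uniformly in $n$, and $T$ is totally bounded for $R$. Apply Theorem 3.1 and Corollary 4.1. □

### Proof of Corollary 4.3

Put $D_n(x,h)=\sum_i\Delta_i(x,h)/(n\mathbb E\Delta(x,h))$. With $M_t=l-r_h^l(x)$, the process in question equals $Z_n/D_n$ whenever $D_n>0$.

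Apply Theorem 3.1 with $M_t=1$. Since $k_n/s_n\to\infty$, the process $D_n-1$ is exponentially negligible. By (iii),

$$\limsup s_n^{-1}\log\mathbb P(\|Z_n\|>\lambda)\le-\lambda^2/(2C_0^2)\quad\text{for every }\lambda>0.$$

So $Z_n/D_n-Z_n$ is exponentially negligible. □

### Proof of Corollary 4.4

Choose the coefficients so that

$$f_t=\phi_x(h)^{-1/2}(l(Y)-r^l(x))\mathbb 1\{X\in B(x,h)\}.$$

Fix $\lambda>0$ and a small $\delta>0$. Outside an event of probability at most $\exp(-s_n\lambda^2/2+o(s_n))$, we have $\|D_n-1\|\le\delta$ and $\operatorname{dist}(Z_n,\lambda\mathcal S_n)\le\delta$. We work outside this event.

Then $\hat h=\hat h_j(x)$ lies in $(a_n,b_n]$. The ball of radius $\hat h$ contains at least $j$ points, and smaller balls contain fewer. By continuity of $\phi_x$,

$$|j/(n\phi_x(\hat h))-1|\le\delta.$$

Hölder's inequality and (H4) show that the $L_2$ distance between $f_{(x,l,h)}$ and $f_{(x,l,h_j(x))}$ is at most $C\delta^{1/2-1/q}$ at $h=\hat h$. Elements of $\lambda\mathcal S_n$ are $\lambda$-Lipschitz for this distance.

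The nearest neighbor process equals

$$\frac1{D_n(x,\hat h)}\left[\sqrt{\frac j{n\phi_x(\hat h)}}\,Z_n(x,l,\hat h)+\sqrt{\frac j{s_n}}\big(r^l_{\hat h}(x)-r^l(x)\big)\right].$$

It therefore differs from $Z_n(x,l,h_j(x))$ by at most $C(1+\lambda)\delta^{1/2-1/q}+o(1)$, uniformly. Taking $\delta$ small for each $\lambda$ shows that the difference is exponentially negligible. □

## 7. PROOF OF THE TECHNICAL LEMMAS

### Proof of Lemma 6.1

Realize $R$ as the covariance of centered variables $g_t$. Then $\mathcal S_R=\{t\mapsto\mathbb E[g_t\xi]:\mathbb E\xi^2\le1\}$.

Let $\delta$ be the supremum in the statement. The Cauchy–Schwarz inequality shows that the distance is at least $\delta$.

On a finite set of indices, $\lambda\mathcal S_R$ has support function $\lambda\sigma_R$. By separation in finite dimension, some $\xi$ with $\mathbb E\xi^2\le\lambda^2$ satisfies $|z(t)-\mathbb E[g_t\xi]|\le\delta$ on that set. By weak compactness of the ball of $L_2$, one $\xi$ works for all $t$.

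The last assertion follows from $|\sigma_R(\theta)-\sigma_{R'}(\theta)|\le\|R-R'\|_\infty^{1/2}$. □

### Proof of Lemma 6.2

(a) Fix $\delta>0$. For $1\le j\le\lceil C_0/\delta\rceil$, let $\Theta_j$ consist of the rational $\theta\in\Theta$ with $\sigma_{R_n}(\theta)\le j\delta$.

The supremum of $|Z_n(\theta)|$ over $\Theta_j$ has mean at most $\mathbb E\|Z_n\|=o(1)$. Its summands are bounded by $o(1/s_n)$, and each $Z_n(\theta)$ has variance at most $(j\delta)^2/s_n$. By (A.2) with $y=s_n\lambda^2/2$, this supremum is at most $\lambda j\delta+o(1)$, outside an event of probability $e^{-s_n\lambda^2/2}$.

Outside the union of these finitely many events,

$$Z_n(\theta)\le\lambda\sigma_{R_n}(\theta)+\lambda\delta+o(1)\quad\text{for all }\theta\in\Theta.$$

Take $\lambda\delta<\epsilon$ and apply Lemma 6.1.

(b) Let $\psi_n=\operatorname{Cov}(f_\cdot,\xi_n)$ be any sequence with $\mathbb E\xi_n^2\le\lambda^2$. Choose $\eta_n\to0$ so slowly that

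$$e_n^2:=\sup_t\mathbb E[f_t^2;|f_t|>\eta_n^2v_n]\to0.$$

Let $\bar\xi_n$ be $\xi_n\mathbb 1\{|\xi_n|\le\eta_nv_n\}$ minus its mean. Splitting $|f_t|$ at $\eta_n^2v_n$ gives

$$|\operatorname{Cov}(f_t,\xi_n-\bar\xi_n)|\le2\lambda^2\eta_n+2\lambda e_n\to0.$$

Let $P$ be the law of $(X,Y)$, and put $\tilde P=(1+\bar\xi_n/v_n)P$. For a sample from $\tilde P$, the mean of $Z_n$ is $\operatorname{Cov}(f_\cdot,\bar\xi_n)=\psi_n+o(1)$. Since $|\bar\xi_n/v_n|\le2\eta_n$, the relative entropy satisfies

$$\mathrm{KL}(\tilde P^n\,|\,P^n)\le(1+o(1))\,s_n\lambda^2/2.$$

For any event $E$, we have

$$\log P^n(E)\ge-\frac{\mathrm{KL}(\tilde P^n|P^n)+\log2}{\tilde P^n(E)}.$$

So (2.2) follows once we show that, under $\tilde P^n$, the process $Z_n$ minus its mean tends to zero in probability.

The coordinates of $Z_n$ have variance $O(1/s_n)$ under $\tilde P^n$. By symmetrization, it suffices to treat $U_n=Z_n-Z_n'$, where $Z_n'$ is an independent copy.

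For large $n$ we can write $P\otimes P=\frac12\tilde P\otimes\tilde P+\frac12P'$, where the probability $P'$ is invariant under exchange of the coordinates. Draw $2n$ pairs from this mixture. With probability at least $1/2$, at least $n$ of them come from the first component. Given the components, the symmetrized sum is then a copy of $U_n$ under $\tilde P$, plus an independent symmetric term. Therefore

$$\tfrac14\,\tilde{\mathbb P}(\|U_n\|>\epsilon)\le\mathbb P\big(\|U_n^{(1)}+U_n^{(2)}\|>\epsilon\big)\to0,$$

where $U_n^{(1)},U_n^{(2)}$ are independent copies of $U_n$ under $P$. This proves (2.2).

Finally, let $t_1,\dots,t_{N_n}$ satisfy $\operatorname{Var}(f_{t_i}-f_{t_j})\ge\delta$ for $i\ne j$. The functions $\psi_i=\lambda C_0^{-1}R_n(\cdot,t_i)$ belong to $\lambda\mathcal S_n$. Evaluation at $t_i$ and $t_j$ gives $\|\psi_i-\psi_j\|\ge\lambda\delta/(2C_0)$.

The events $\{\|Z_n-\psi_i\|<\lambda\delta/(4C_0)\}$ are thus disjoint. By (2.2), $\limsup s_n^{-1}\log N_n\le\lambda^2/2$. Now let $\lambda\to0$. □

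### Proof of Lemma 6.3

Put $\Xi=\mathbb Ee^{-Q_0}$ and $\varsigma^2=\frac12\sum\kappa_j^2$. Then $\varsigma\to\infty$ as $h\to0$. By (6.2), $\mathbb P_z=\Xi^{-1}e^{-Q_z}\mathbb P$ is a probability for every $z\in\mathcal E$. Under it, the coordinates of $X$ are independent normal variables with means $\kappa_jz_j$ and variances $\kappa_j/\gamma$.

Under any $\mathbb P_z$, the variable $Q_y$ is a constant plus a sum of independent noncentral chi-square variables with weights $\kappa_j/2$. Concavity gives $\log(1+\kappa_j^2u^2)\ge\kappa_j^2\log(1+u^2)$. So, when $\varsigma^2\ge2$, the characteristic function of $Q_y/\varsigma$ is bounded in modulus by

$$\prod_j(1+\kappa_j^2u^2/\varsigma^2)^{-1/4}\le(1+u^2/\varsigma^2)^{-\varsigma^2/2}\le(1+u^2/2)^{-1}.$$

Hence $Q_y$ has a density bounded by $C/\varsigma$ under every $\mathbb P_z$.

Under $\mathbb P_x$, equation (3.1) gives the representation

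$$Q_x=\frac12\sum\kappa_j(g_j^2-1)-\sum\sqrt{\gamma\kappa_j}\,(1-\kappa_j)x_jg_j+C_x,$$

where the $g_j$ are independent standard normal variables and $|C_x|\le\beta(x)$. The linear term has variance at most $2\beta(x)$, which is bounded on $\mathcal J$.

By Lyapunov's theorem, $Q_x/\varsigma$ is asymptotically standard normal, uniformly in $x\in\mathcal J\cup\{0\}$. By the integrable bound above and Fourier inversion, the densities converge uniformly as well. Thus

$$\phi_x(h)=\Xi\,\mathbb E_x\big[e^{Q_x};Q_x\le-\beta(x)\big]=\frac{\Xi\,e^{-\beta(x)}}{\varsigma\sqrt{2\pi}}\,(1+o(1)),\qquad\log\Xi=\frac12\sum\{\kappa_j-\log(1+\gamma\mu_j)\}.\tag{7.1}$$

This proves the first assertion.

The left side of (6.3) equals $\Xi\,\mathbb E_z[F(Q_y)e^{Q_y}]$. The density bound and $\Xi/\varsigma\le C\phi(h)$ give (6.3). For (6.4), take $z=y$ and $F=\mathbb 1_{(-\infty,-\gamma u/2]}$, and use $\beta(y)\ge0$. □

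### Proof of Lemma 6.4

**Designs (D1) and (D2).** There are at most $e^H$ sets $U_i$ with the following two properties. Each ball $B(x,h)$, with $x\in\mathcal J$ and $h\in\mathcal H$, lies in one of them. Each satisfies $\mathbb E[e^{V(L)};X\in U_i]\le Cp$.

Under (D1), take the union of the nested balls. Under (D2), put $h^*=\sup\mathcal H$, and take the balls of radius $2h^*$ around the points of a minimal $h^*$-net.

The kernels form a UE class. This is assumed in (D2), and in (D1) they are totally ordered. The functions in (6.5) attached to $U_i$ therefore form a UE class with envelope $CL\mathbb 1\{X\in U_i\}$ and bounded $J$. They are also bounded by $Cu$. Now (A.1) and (A.3) give (6.5).

For (6.6), bound the supremum by the maximum over the $U_i$. Each $U_i$ contributes at most $(1+C\delta p)^n$ to the expectation.

**Design (D3).** From now on, $h$ denotes $\sup\mathcal H$, $\gamma=\gamma(h)$ and $\phi=\phi(h)$. By continuity, $\phi\asymp p$.

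*Step 1: nets.* There is $\nu\in(0,1)$ such that $\mathcal J$ has $2^{-j}$-nets $\mathcal J_j\subset\mathcal J$ for $\|\cdot\|_\gamma$ satisfying

$$\log|\mathcal J_j|\le CH_j,\qquad H_j:=2^{\nu j}H,\qquad j\ge0.$$

In case (a), this follows from $\|z\|_\gamma\le\|z\|/\rho(h)$ and $H(h)\le H$. In case (b), use $\|z\|_\gamma^2\le\gamma^2\sum\mu_jz_j^2$. For this larger norm, $\mathcal J$ is an ellipsoid with semi-axes $R\gamma\mu_j$. By (A.4), its $\epsilon$-entropy is at most $C(\gamma/\epsilon)^{1/\alpha}\le CH\epsilon^{-1/\alpha}$, so we take $\nu=1/\alpha$.

Let $\pi_jx$ be a nearest point to $x$ in $\mathcal J_j$. Then $\|\pi_{j+1}x-\pi_jx\|_\gamma\le2^{1-j}$. Since $\mathcal J$ is relatively compact in $\mathcal E$ and $\|\cdot\|_\gamma$ is a continuous norm, $\pi_jx\to x$ in $\mathcal E$.

*Step 2: margins.* Put $\chi_x=\min(e^{Q_x},2)$. Every ball with center $x$ and radius at most $h$ has the form

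$$D(x,\tau)=\{\chi_x\le\tau\},\qquad0<\tau\le1.$$

By (6.3), $\chi_x$ has a density bounded by $C\phi$ on $(0,2)$. We claim that, for $\|x-y\|_\gamma\le\epsilon$ and $0<\delta\le1$,

$$\mathbb P(|\chi_x-\chi_y|>\delta)\le C\phi\exp\big(-\delta^2/(24\epsilon^2)\big).\tag{7.2}$$

If $\chi_x>\chi_y+\delta$, then $Q_y<\log2$ and $Q_x-Q_y>\delta/3$. For $\theta>0$ and $z=y-\theta(x-y)$, formula (6.2) gives

$$\theta(Q_x-Q_y)=Q_y-Q_z+\tfrac12(\theta^2+\theta)\|x-y\|_\gamma^2.$$

Markov's inequality and (6.3) bound the probability by $C\phi\exp(-\theta\delta/3+(\theta^2+\theta)\epsilon^2/2)$. Taking $\theta=\delta/(6\epsilon^2)$, and then exchanging $x$ and $y$, proves (7.2).

We shall use the following elementary fact.

(∗) Let $\tau,\tau'\in(0,1]$, $|\tau-\tau'|\le\delta\le1$ and $|\chi-\chi'|<\delta$. If exactly one of $\chi\le\tau$ and $\chi'\le\tau'$ holds, then $\chi<2$ and $|\chi-\tau|\le2\delta$.

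*Step 3: bounded weights.* Let $G$ be an event determined by $(X,Y)$, with $\mathbb P(G\mid X)\le\varpi$. Let $\mathcal G$ be a UE class with envelope at most $\mathbb 1_G$ and bounded $J$. With $k'=n\phi\varpi$, we show that

$$\mathbb E\sup_{g\in\mathcal G,\,x,\,\tau}\big|S(g\mathbb 1_{D(x,\tau)})\big|\le C\big(\sqrt{k'H}+H\big).\tag{7.3}$$

By increasing $\varpi$, which may exceed one, we may assume $k'\ge H$. Fix $\nu'\in(\nu,1)$, and let $j_*\ge0$ be the largest integer with $2^{\nu'j_*}\le\sqrt{k'/H}$. Put $\delta=2^{-\nu'j_*}$. Then

$$H_{j_*}\le\sqrt{k'H},\qquad k'\delta\le2\sqrt{k'H}.\tag{7.4}$$

Let $\tau_j=2^{-j}\lceil2^j\tau\rceil$ and $D_j=D(\pi_jx,\tau_j)$. There are at most $e^{CH_j}$ pairs $(D_j,D_{j+1})$.

Consider first the levels $j<j_*$. Apply (∗) with margin $2^{-\nu'j}$, the density bound, and (7.2). This gives

$$\mathbb P(D_j\triangle D_{j+1})\le C\phi\big(2^{-\nu'j}+\exp(-c4^{(1-\nu')j})\big)\le C\phi\,2^{-\nu'j}.$$

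Also $\mathbb P(D_0)\le C\phi$. Apply (A.1) to each link and (A.3) to the maximum over links. We obtain

$$\mathbb E\sup|S(g\mathbb 1_{D_{j_*}})|\le C\sum_{j\le j_*}\Big(\sqrt{k'2^{-\nu'j}H_j}+H_j\Big)\le C\sqrt{k'H}.$$

For the levels $j\ge j_*$ we use margins that decrease more slowly than the mesh. Put $\delta_j=\frac14\delta\,2^{-(j-j_*)/2}$, so that $\sum_{j\ge j_*}\delta_j<\delta$. Define

$$E=\{\chi_{\pi_{j_*}x}<2,\ |\chi_{\pi_{j_*}x}-\tau_{j_*}|\le2\delta\},\qquad E_j=\{|\chi_{\pi_{j+1}x}-\chi_{\pi_jx}|>\delta_j\}.$$

Since $\chi_{\pi_jx}\to\chi_x$ pointwise, (∗) gives

$$D(x,\tau)\triangle D_{j_*}\subset E\cup\bigcup_{j\ge j_*}E_j.$$

Thus $|S(g(\mathbb 1_{D(x,\tau)}-\mathbb 1_{D_{j_*}}))|$ is at most the sum of the numbers of observations in $G\cap E$ and in the sets $G\cap E_j$, plus the means of these numbers.

The expected maximum of $N$ binomial variables with means at most $\mu$ is at most $(\log N+\mu e^\theta)/\theta$, for any $\theta>0$. For the sets $E$, take $\theta=1$. Their contribution is at most $C(H_{j_*}+k'\delta)$.

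For the sets $E_j$, inequality (7.2) bounds the means by $Ck'e^{-2\theta_j}$, where

$$\theta_j=c\,4^{(1-\nu')j_*}\,2^{j-j_*}.$$

Take $\theta=\theta_j$. Since $\nu<1$ and $e^{-\theta_{j_*}}\le C\delta$, their total contribution is at most

$$C\sum_{j\ge j_*}\frac{H_j+k'e^{-\theta_j}}{\theta_j}\le C(H_{j_*}+k'\delta).$$

Together with (7.4), this proves (7.3).

*Step 4: proof of (6.5).* By (H1), each kernel is a mixture of indicators of balls of radius at most $h$, with total mass $K(0)$. For $0\le i\le\log_2u$, put

$$G_i=\{2^i\le L(Y)<2^{i+1},\ L(Y)\le u,\ \operatorname{dist}(X,\mathcal J)\le h_0\}.$$

Then $\mathbb P(G_i\mid X)\le C2^{-qi}$. Apply (7.3) to the class $\{2^{-i-1}l\mathbb 1_{G_i}\}$ and sum over $i$. Since $q>2$, we get

$$C\sum_i2^i\big(\sqrt{k2^{-qi}H}+H\big)\le C\big(\sqrt{kH}+uH\big).$$

*Step 5: the probability that $m$ points fit in one ball.* We prove that, for every $m\ge1$,

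$$\mathbb P\big(\exists x\in\mathcal J:\ X_1,\dots,X_m\in B(x,h)\big)\le e^{CH}(C\phi)^m.\tag{7.5}$$

Since $|\mathcal J_0|\le e^{CH}$, it suffices to consider those $x$ with $\pi_0x=y$, for a fixed $y\in\mathcal J_0$. Put $\Xi_y=\mathbb Ee^{-2Q_y^+}$. By (6.3) and the bound $\Xi_y\ge\phi_y(h)$, we have $\Xi_y\asymp\phi$. Let $\tilde{\mathbb P}=\Xi_y^{-1}e^{-2Q_y^+}\mathbb P$.

By (6.2), the quantity

$$\ell(z)=Q_y-Q_{y+z}+\tfrac12\|z\|_\gamma^2$$

is linear in $z$. By (6.3), $\tilde{\mathbb E}e^{\ell(z)}\le Ce^{\|z\|_\gamma^2/2}$ for all $z$. Replace $z$ by $gz/(\sqrt2\|z\|_\gamma)$, with $g$ standard normal, and integrate over $g$. This gives

$$\tilde{\mathbb E}\exp\big(\ell(z)^2/(4\|z\|_\gamma^2)\big)\le C.\tag{7.6}$$

Let $\ell_i$ be $\ell$ evaluated at $X_i$, and put

$$\Gamma=\sup_{x:\,\pi_0x=y}\Big(\sum_{i\le m}\ell_i(x-y)^2\Big)^{1/2}.$$

If $X_i\in B(x,h)$, then $Q_x(X_i)\le0$, and hence $Q_y^+(X_i)\le|\ell_i(x-y)|$. On the event of interest we therefore have $\sum_{i\le m}Q_y^+(X_i)\le\sqrt m\,\Gamma$. Its probability is at most

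$$\Xi_y^m\ \tilde{\mathbb E}^{\otimes m}e^{2\sqrt m\,\Gamma}.$$

Now $\Gamma\le\sum_j\Gamma_j$, where $\Gamma_j$ is the corresponding maximum over the links $\pi_{j+1}x-\pi_jx$. By (7.6) and independence,

$$\tilde{\mathbb E}^{\otimes m}\exp(4^j\Gamma_j^2/16)\le e^{CH_j}C^m.$$

So, for $b>0$ and with probability at least $1-2e^{-b}$,

$$\Gamma\le C\sum_j2^{-j}\sqrt{H_j+m+j+b}\le C\sqrt{H+m+b}.$$

On this event, $2\sqrt m\,\Gamma\le C(H+m)+b/2$. Integrating the tail gives $\tilde{\mathbb E}^{\otimes m}e^{2\sqrt m\,\Gamma}\le e^{C(H+m)}$, and (7.5) follows.

*Step 6: proof of (6.6).* Expand

$$\exp\Big(\sum_i\omega(Y_i)\mathbb 1\{X_i\in B(x,h)\}\Big)=\sum_{I\subset\{1,\dots,n\}}\ \prod_{i\in I}\big(e^{\omega(Y_i)}-1\big)\mathbb 1\{X_i\in B(x,h)\}.$$

Take the supremum over $x$ in each term, and condition on the covariates. By (D3) and (7.5), the expectation is at most

$$\sum_{m=0}^n\binom nm(C\delta)^m\,e^{CH}(C\phi)^m\le\exp(CH+C\delta k).$$

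Smaller radii give smaller sums, so the proof is complete. □

## APPENDIX A

We collect the external results used above. All classes are countable.

**Uniform entropy** [25, Theorem 2.14.1]. For a UE class with envelope $F$,

$$\mathbb E\sup_{f\in\mathcal F}|S(f)|\le CJ(\mathcal F)\sqrt{n\,\mathbb EF^2}.\tag{A.1}$$

Sums and products of two UE classes are UE classes for the sum and product envelopes, with controlled $J$ [25, Section 2.10.3]. Multiplying a class and its envelope by a fixed function, and by its modulus respectively, does not increase $J$. A totally ordered class is a VC-subgraph class of index at most two, so its $J$ is bounded by a universal constant.

**Bousquet's inequality** [5]. Suppose that $|f-\mathbb Ef|\le b$ and $n\operatorname{Var}f\le v$ for all $f\in\mathcal F$. Put $\Gamma=\sup_{\mathcal F}|S(f)|$. For $y>0$,

$$\mathbb P\Big(\Gamma>\mathbb E\Gamma+\sqrt{2y(v+2b\,\mathbb E\Gamma)}+by/3\Big)\le e^{-y}.\tag{A.2}$$

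The threshold is at most $2\mathbb E\Gamma+\sqrt{2yv}+4by/3$. For $N$ such classes, a union bound and integration give

$$\mathbb E\max_{i\le N}\Gamma_i\le2\max_{i\le N}\mathbb E\Gamma_i+C\sqrt{v(1+\log N)}+Cb(1+\log N).\tag{A.3}$$

**Ellipsoids** [13]. Let $\mathcal K$ be an ellipsoid in $\ell_2$ with semi-axes of order $j^{-b}$, where $b>0$. Then

$$\log N(\mathcal K,\epsilon)\asymp\epsilon^{-1/b}\qquad(\epsilon\to0),\tag{A.4}$$

and the upper bound holds for all $\epsilon>0$.
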